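# Optimal Subadditive Dual Functions with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan proved that integer programs with nonnegative constraint data and a finite optimum have optimal subadditive dual functions of a special kind, called generator functions. Evaluating such a function is again an integer program, and for set partitioning with $m$ rows it can require $2^{m-3}$ integer variables. We enlarge the family by imposing integrality only on sums of variables. Every rational mixed integer linear program in standard form with a finite optimum then has an optimal function whose number of integer variables is linear in an entropy of the LP relaxation. For nonnegative integral constraint data with distinct nonzero columns and right hand side $b$, this number is $O(\|b\|_1\log(m+1))$, however many columns there are. For set partitioning, $m\lceil\log_2 m\rceil$ integer variables suffice. Among dual functions defined by homogeneous mixed integer convex programs, the entropy bound is best possible in the worst case up to a constant factor, and no bound polynomial in $m$ and $\log\|b\|_1$ exists.

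Keywords: integer programming, subadditive duality, mixed integer reformulations

## 1 Introduction

An optimal dual vector of a linear program (LP) certifies optimality, prices new columns and bounds the effect of changing the right hand side. In integer programming these tasks fall to a dual function, and each of them requires evaluating that function. This paper asks how many integer variables such an evaluation has to involve.

We consider the problem

$$z^{\rm IP}=\min\{cx: Ax=b,\ x\in\mathcal M\},\qquad \mathcal M=\{x\in\mathbb R^n_+: x_i\in\mathbb Z \text{ for } i\in I\},\tag{1}$$

where $A=(a_1,\dots,a_n)$ has $m$ rows, $I\subseteq N=\{1,\dots,n\}$, and the data are rational. If $I=N$, we call (1) an integer program (IP).

**Definition 1.** *A function $F:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is dual feasible if it is subadditive, that is, $F(d+d')\le F(d)+F(d')$, and $F(Ax)\le cx$ for all $x\in\mathcal M$. It is an optimal subadditive function (OSF) if in addition $F(b)=z^{\rm IP}$.*

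Every dual feasible function satisfies $F(b)\le z^{\rm IP}$. For an IP and a subadditive $F$ with $F(0)=0$, dual feasibility amounts to $F(a_i)\le c_i$ for all $i$. This form of duality goes back to Johnson (1973). For IPs with $A\ge0$ and $b\ge0$, Klabjan (2003) introduced the *generator functions*

$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{i\in E}(\alpha a_i-c_i)x_i:\ \sum_{i\in E}a_ix_i\le d,\ x\in\mathbb Z_+^E\Big\},\qquad E=\{i:\alpha a_i>c_i\}.\tag{2}$$

His main theorem says that some $F_\alpha$ is an OSF when $z^{\rm IP}$ is finite, and that a function of the same form with $c=0$ certifies infeasibility. Moazzez and Cheung (2014) extended strong duality to mixed integer linear programs with arbitrary signs. Angulo, Kocuk and Morán (2024) extended it, under further hypotheses, to programs over cones and monoids. For nonnegative IPs these extensions give the functions (2) again. Their appeal depends on $|E|$ being small, and the example below shows that a quarter of all columns may have to lie in $E$.

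A separate line of work replaces $x\in\mathbb Z^n$ by $Wx\in\mathbb Z^k$ for an integral matrix $W$. For set partitioning, the branching rule of Ryan and Foster (1981) gives such a matrix with $\binom m2$ rows. Bader et al. (2018) and Paat, Schlöter and Weismantel (2022) obtain matrices from total unimodularity. Their construction for systems with few equations covers the columns by a sumset. It serves all right hand sides at once, but for $n$ distinct columns it has at least $\sqrt n$ rows. Cevallos, Weltge and Zenklusen (2018) prove lower bounds on $k$ for formulations of limited size of an entire integer hull.

We combine such aggregated integrality constraints with generator functions. Theorem 1 strengthens Klabjan's theorem and its mixed integer linear extension. It gives an OSF with at most $\lceil 50\operatorname{ent}(Q)\rceil$ integer variables, where $Q$ is the set of LP solutions cheaper than $z^{\rm IP}$ and $\operatorname{ent}(Q)$ is its entropy (Definition 3). The table lists consequences for IPs with $A\ge0$ integral and with distinct nonzero columns. The lower bounds hold for all dual functions defined by homogeneous mixed integer convex programs of any size (Definition 4).

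| Problem | Integer variables that suffice | Worst-case lower bound |
|---|---|---|
| $\sum_i x_i\le s$ on $Q$, $0<s\le n$ | $\lceil50s\log(en/s)\rceil$ | $\frac16s\log(en/s)$, for the pairs $(s,n)$ of Theorem 3 |
| $b=B\mathbf 1$ | $O(mB\log(m+1))$ | $mB/(576\log^3B)$, if $B\ge2$ and $m\ge288\log^3B$ |
| set partitioning | $m\lceil\log m\rceil$ | $\lfloor m/3\rfloor$ |

Section 2 defines the functions and reduces the main theorem to the construction of a matrix, which Section 3 carries out. Section 4 proves the general lower bounds. Section 5 treats sensitivity analysis and set partitioning.

### Notation

After scaling, we assume that $A,b,c$ are integral and $b\ge0$. If (1) is infeasible, $z^{\rm IP}=+\infty$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector and $[t]=\{1,\dots,t\}$. Logarithms are binary, and $h(u)=-u\log u-(1-u)\log(1-u)$ with $h(0)=h(1)=0$. Finally,

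$$Q=\{x\ge0: Ax=b,\ cx<z^{\rm IP}\},\qquad P=\{x\ge0:Ax\le b\}.$$

Both sets are convex, and $Q\subseteq P$.

**Example.** Let $m\ge3$ be odd and $b=\mathbf 1$. The columns are the incidence vectors of the nonempty even subsets of $[m]$, at cost 0, and of $[m]$ itself, at cost 1. Then $n=2^{m-1}$ and $z^{\rm IP}=1$.

If $F_\alpha$ is an OSF, then $\alpha\mathbf 1\ge F_\alpha(\mathbf 1)=1$. Deleting a row with the smallest $\alpha_j$ leaves an even set $S$ of positive $\alpha$-weight. The even subsets of $S$ form $2^{m-3}$ complementary pairs, and each pair has a member of positive weight. Hence $|E|\ge2^{m-3}=n/4$. □

## 2 The Aggregated Generator Functions

An *aggregation matrix* is a matrix $W\in\mathbb Z^{k\times n}$ whose columns outside $I$ are zero. We allow $k=0$. A vector $\alpha\in\mathbb R^m$ is *admissible* if $(\alpha A-c)y\le0$ for all $y\ge0$ with $Ay\le0$. If $A\ge0$ has no zero column, every $\alpha$ is admissible.

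**Definition 2.** *For an admissible $\alpha$ and an aggregation matrix $W$ with $k$ rows, the aggregated generator function is*

$$F_{\alpha,W}(d)=\alpha d-\sup\{(\alpha A-c)x:\ Ax\le d,\ x\ge0,\ Wx\in\mathbb Z^k\},\tag{3}$$

*where $\sup\emptyset=-\infty$. We write $\bar F_{\alpha,W}$ for the function obtained with $c=0$.*

The problem in (3) has $k$ integer variables, namely the entries of $Wx$.

**Lemma 1.** *$F_{\alpha,W}$ is dual feasible. It is finite on $\mathbb R^m_+$ and on $\{Ax:x\in\mathcal M\}$.*

*Proof.* By admissibility, the LP relaxation of the problem in (3) is never unbounded, so $F_{\alpha,W}>-\infty$. The sum of feasible points for $d$ and $d'$ is feasible for $d+d'$, which gives subadditivity. The point $0$ is feasible for every $d\ge0$. A point $x\in\mathcal M$ is feasible for $d=Ax$, so $F_{\alpha,W}(Ax)\le cx$. □

*Remark 1.* Let $A\ge0$ and $I=N$. If the rows of $W$ are the $e_i$ with $i\in E$, then the variables outside $E$ can be set to zero in (3), and $F_{\alpha,W}=F_\alpha$. For every $W$ we have $F_{\alpha,W}\le F_\alpha$. Thus the new family contains the old one, and optimality of $F_{\alpha,W}$ implies optimality of $F_\alpha$. □

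**Definition 3.** *Let $C\subseteq\mathbb R^n_+$ be convex. Its entropy is*

$$\operatorname{ent}(C)=\sup_{x\in C}\ \sum_{i\in I}h\big(\min\{x_i,\tfrac12\}\big),$$

*with $\operatorname{ent}(\emptyset)=0$. An aggregation matrix $W$ is exact on $C$ if every $x\in C$ with $Wx$ integral lies in $\mathcal M$.*

The main result is the following.

**Theorem 1.** *Suppose that $z^{\rm IP}>-\infty$ in (1). There is a 0/1 aggregation matrix $W$ with at most $\lceil50\operatorname{ent}(Q)\rceil$ rows such that:*

1. *if (1) is feasible, then $F_{\alpha,W}$ is an OSF for some admissible $\alpha$;*
2. *if (1) is infeasible, then $\bar F_{\mathbf 1,W}(b)>0$.*

The matrix comes from a statement about arbitrary convex sets, proved in Section 3.

**Theorem 2.** *For every convex $C\subseteq\mathbb R^n_+$ there is a 0/1 aggregation matrix with at most $\lceil50\operatorname{ent}(C)\rceil$ rows that is exact on $C$.*

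The multiplier comes from a convexification argument, as in the earlier work on generator functions. We use the theorem of Meyer (1974): the set of points of a rational polyhedron that are integral in prescribed coordinates, if nonempty, has as its convex hull a rational polyhedron with the same recession cone.

**Proposition 1.** *Let $W$ be exact on $Q$. If $z^{\rm IP}$ is finite, then for all large $\mu$ the vector $\alpha=\mu\mathbf 1$ is admissible and $F_{\alpha,W}(b)=z^{\rm IP}$. If (1) is infeasible, then $\bar F_{\mathbf 1,W}(b)>0$.*

*Proof.* Let $X=\{x\in P:Wx\in\mathbb Z^k\}$. Then $0\in X$. Since $Q\cap\mathcal M=\emptyset$, exactness gives $X\cap Q=\emptyset$. Apply Meyer's theorem to $\{(x,Wx):x\in P\}$. It shows that $\operatorname{conv}X$ is a pointed polyhedron with recession cone $\{y\ge0:Ay\le0\}$. Its vertices belong to $X$. For $\alpha=\mu\mathbf 1$, the right hand side of (3) at $d=b$ is the infimum over $\operatorname{conv}X$ of

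$$\varphi(x)=cx+\mu\mathbf 1(b-Ax).$$

Let $z^{\rm IP}$ be finite, and fix finitely many integral generators $y$ of the recession cone. If $Ay=0$, then $cy\ge0$, since otherwise (1) would be unbounded. If $Ay\ne0$, then $cy-\mu\mathbf 1Ay\ge0$ for large $\mu$. Hence for large $\mu$ the vector $\alpha$ is admissible and the infimum is attained at a vertex.

A vertex $x$ with $Ax=b$ is not in $Q$, so $\varphi(x)=cx\ge z^{\rm IP}$. Each of the finitely many other vertices has $\mathbf 1(b-Ax)>0$, so $\varphi(x)\ge z^{\rm IP}$ for large $\mu$. Thus $F_{\alpha,W}(b)\ge z^{\rm IP}$, and Lemma 1 gives equality.

If (1) is infeasible, no vertex satisfies $Ax=b$. For $c=0$ the vector $\mathbf 1$ is admissible, and $\bar F_{\mathbf 1,W}(b)$ is the minimum of $\mathbf 1(b-Ax)$ over the vertices. This minimum is positive. □

*Proof of Theorem 1.* Apply Theorem 2 to $C=Q$, and then apply Proposition 1. □

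**Example (continued).** Let $W$ be the single row with entry $\lfloor|S|/2\rfloor$ in the column of the set $S$. If $Ax=\mathbf 1$ and $x\ge0$, then $Wx=(m-cx)/2$. This is not an integer when $0\le cx<1$. So $W$ is exact on $Q$, and one integer variable does the work of $2^{m-3}$. □

## 3 Constructing the Aggregation Matrix

The construction has two stages. We first enclose $C$ in a set defined by one weighted inequality. We then place each variable in a number of random rows proportional to its weight.

### 3.1 Stage 1: Choosing the Weights

The weights are dual to the entropy. Barvinok and Hartigan (2010) use the same duality to count integer points in polytopes.

**Lemma 2.** *Let $C\subseteq\mathbb R^n_+$ be nonempty and convex. For $p\in\mathbb R^I_+$ put $L(p)=\sup_{x\in C}\sum_{i\in I}p_ix_i$ and $\sigma(p)=\sum_{i\in I}2^{-p_i}$.*

1. *For every $p$ we have $\operatorname{ent}(C)\le L(p)+\sigma(p)\log e$.*
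2. *If no coordinate in $I$ vanishes identically on $C$, then $L(p)+\sigma(p)\le\operatorname{ent}(C)$ for some $p$.*

*Proof.* Maximizing the concave function $h(u)-tu$ over $u\in[0,1]$ gives

$$h(u)\le tu+\log(1+2^{-t}),\quad\text{with equality if } t=\log\frac{1-u}{u}.\tag{4}$$

For $t\ge0$ we also have $2^{-t}\le\log(1+2^{-t})\le2^{-t}\log e$. Part 1 follows by summing (4) with $t=p_i$ and $u=\min\{x_i,1/2\}$.

For part 2, let $D$ be the closure of the set of $u\in\mathbb R^I_+$ for which some $x\in C$ satisfies $u_i\le x_i$ for all $i\in I$. The set $D$ is convex, and $0\le v\le u\in D$ implies $v\in D$. The function $g(t)=h(\min\{t,1/2\})$ is continuous, concave and nondecreasing on $\mathbb R_+$. It is differentiable for $t>0$ and has infinite slope at $0$.

Consequently $\sum_i g(u_i)$ attains its maximum over $D$ at a point $u$ of the compact set $D\cap[0,1/2]^I$, and the maximum is $\operatorname{ent}(C)$. By the hypothesis and convexity, $D$ contains a strictly positive point. If $u$ had a zero coordinate, a small step toward that point would increase the sum. Hence $u>0$.

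Put $p_i=g'(u_i)=\log((1-u_i)/u_i)\ge0$. First order optimality gives $pv\le pu$ for all $v\in D$, so $L(p)\le pu$. The equality case of (4) yields

$$\operatorname{ent}(C)=pu+\sum_{i\in I}\log(1+2^{-p_i})\ge L(p)+\sigma(p).\qquad\square$$

### 3.2 Stage 2: Choosing the Rows

We seek a row that contains exactly one fractional variable. This is the unique neighbor argument for expander codes (Sipser and Spielman, 1996). Expanders have also been used to recover sparse nonnegative vectors (Khajehnejad et al., 2011). Our vector $x$ is not assumed to be sparse. Instead, integrality makes every nonzero entry of $Wx$ at least 1, which limits the number of rows that $x$ can touch.

**Proposition 2.** *Let $p\in\mathbb R^I_+$ and $L\ge0$. There is a 0/1 aggregation matrix with at most $\lceil50(L+\sigma(p))\rceil$ rows that is exact on $\{x\ge0:\sum_{i\in I}p_ix_i\le L\}$.*

*Proof.* Split $I$ into $I_0=\{i:p_i<2\}$ and $I_1=I\setminus I_0$, and split $\sigma(p)=\sigma_0+\sigma_1$ accordingly. Give each $i\in I_0$ the row $e_i$. This takes $|I_0|\le4\sigma_0$ rows, and we are done if $I_1=\emptyset$. Otherwise add $K=\lceil50(L+\sigma_1)\rceil$ further rows. The total is within the stated bound.

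Each $i\in I_1$ receives $t_i=\lceil2p_i\rceil\le\frac52p_i$ tokens. Place all tokens independently and uniformly in the $K$ further rows. In these rows, column $i$ has a 1 wherever it has at least one token. All other entries are 0.

For $R\subseteq[K]$, let $\tau(R)$ be the sum of $t_i$ over those $i\in I_1$ whose tokens all lie in $R$. We claim that, with probability greater than $0.3$,

$$\tau(R)<2|R|\qquad\text{whenever }1\le|R|\le K/20.\tag{5}$$

Fix such an $R$, and put $r=|R|$, $\rho=r/K$ and $\theta=\sqrt{10/\rho}>1$. Markov's inequality for $\theta^{\tau(R)}$ gives

$$\Pr[\tau(R)\ge2r]\le\theta^{-2r}\prod_{i\in I_1}\big(1+(\theta\rho)^{t_i}\big)\le\Big(\frac\rho{10}\Big)^r\exp\Big(\sum_{i\in I_1}(10\rho)^{t_i/2}\Big).$$

Since $20\rho\le1$ and $t_i/2\ge p_i\ge1$, we have

$$(10\rho)^{t_i/2}\le(20\rho)^{p_i}2^{-p_i}\le20\rho\,2^{-p_i}.$$

The sum in the exponent is therefore at most $20r\sigma_1/K\le0.4r$. There are at most $(e/\rho)^r$ sets of size $r$. So (5) fails with probability at most $\sum_{r\ge1}(e^{1.4}/10)^r<0.7$, as claimed.

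Fix a placement satisfying (5). Let $x\ge0$ have $\sum_{i\in I}p_ix_i\le L$ and $Wx$ integral. Suppose that $T=\{i\in I:x_i\notin\mathbb Z\}$ is nonempty. The unit rows force $T\subseteq I_1$. Let $R$ be the set of rows holding a token of some member of $T$. In each of these rows $Wx$ is a positive integer, so

$$1\le|R|\le\sum_{i\in I_1}t_ix_i\le\tfrac52L\le K/20.$$

By (5), the members of $T$ have at most $\tau(R)<2|R|$ tokens in total. Some row of $R$ thus holds exactly one of these tokens. The entry of $Wx$ in that row is one fractional number plus integers, a contradiction. □

*Proof of Theorem 2.* If $C=\emptyset$, no row is needed. Otherwise remove from $I$ the coordinates that vanish on $C$. This affects neither the entropy nor exactness. Apply Proposition 2 with the weights of Lemma 2, part 2, and with $L=L(p)$. □

### 3.3 Estimating the Entropy

**Proposition 3.**

1. *If $\mathbf 1x\le s$ on the convex set $C\subseteq\mathbb R^n_+$, where $0<s\le n$, then $\operatorname{ent}(C)\le s\log(en/s)$.*
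2. *If $A\ge0$ has distinct nonzero columns and $b\ne0$, then*

$$\operatorname{ent}(Q)\le\operatorname{ent}(P)\le\min\Big\{\|b\|_1\log(m+1)+\tfrac52,\ \ (2^m+1)\|b\|_1^{m/(m+1)}\log e\Big\}.$$

*Proof.* We use Lemma 2, part 1. For the first statement take $p_i=\log(n/s)$.

For the second take $p_i=\varepsilon\|a_i\|_1\log e$ with $\varepsilon>0$. Then $L(p)\le\varepsilon\|b\|_1\log e$. Summing over all nonzero vectors of $\mathbb Z^m_+$ gives

$$\sigma(p)\le(1-e^{-\varepsilon})^{-m}-1.$$

For $\varepsilon=\ln(m+1)$ this is less than $e-1$, and $(e-1)\log e<5/2$. For $\varepsilon=\|b\|_1^{-1/(m+1)}\le1$ it is at most $(2/\varepsilon)^m$. These two choices give the two bounds. □

For fixed $m$, the IP with $b=B\mathbf 1$ and all nonzero columns in $\{0,\dots,B\}^m$ therefore has an OSF with $O(B^{m/(m+1)})$ integer variables. The sumset construction uses at least $B^{m/2}$. For $m=1$ we recover the order $\sqrt B$ of Bader et al. (2018).

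## 4 Lower Bounds

In this section $I=N$, $A\ge0$ has no zero column, and $b\ne0$. We prove lower bounds for a class of functions much wider than (3).

**Definition 4.** *A function $F$ has order at most $k$ if*

$$F(d)=\inf_{w\in\mathbb Z^k}\psi(d,w)\qquad\text{for all }d\ge0,$$

*where $\psi:\mathbb R^{m+k}\to\mathbb R\cup\{+\infty\}$ is subadditive and satisfies $\psi(\lambda v)=\lambda\psi(v)$ for $\lambda>0$.*

Such a $\psi$ arises when a linear objective is minimized over any number of continuous variables $x$, subject to $(d,w,x)$ lying in a convex cone, provided the infimum is never $-\infty$. In particular, $F_{\alpha,W}$ has order at most the number of rows of $W$, and $F_\alpha$ has order at most $|E|$. The next lemma reduces the whole class to aggregation matrices.

**Lemma 3.** *Suppose that for every $W\in\mathbb Z^{k\times n}$ there is an $x\ge0$ with $Ax=b$, $Wx\in\mathbb Z^k$ and $cx\le\zeta$. Then every dual feasible $F$ of order at most $k$ has $F(b)\le\zeta$.*

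*Proof.* Let $\varepsilon>0$. Since $F(a_i)\le c_i$, there are $w_i\in\mathbb Z^k$ with $\psi(a_i,w_i)\le c_i+\varepsilon$. Take $W=(w_1,\dots,w_n)$ and the corresponding $x$. As $\mathbf 1x\le\|b\|_1$,

$$F(b)\le\psi(Ax,Wx)\le\sum_{i:\,x_i>0}x_i\psi(a_i,w_i)\le\zeta+\varepsilon\|b\|_1.$$

Let $\varepsilon$ tend to 0. □

### 4.1 Sharpness of the Entropy Bound

The first bound uses a parity argument of the kind found in the midpoint lemma of Lubin, Vielma and Zadik (2022).

**Theorem 3.** *Let $r\ge1$ and $q\ge2$ be integers, $s=2r$ and $n=rq(q+3)/2$. There is a feasible IP with $4r$ rows, $n$ distinct nonzero nonnegative columns, and $\mathbf 1x\le s$ on $P$, such that every OSF of order at most $k$ has*

$$k\ge r\log q\ge\tfrac16s\log(en/s)\ge\tfrac16\operatorname{ent}(P).$$

*Proof.* Take $r$ independent copies of the following block, with right hand side $(1,1,2q,2q^2)$. For $u\in[q]$ it has the column $f_u=(1,0,2u,2u^2)$ of cost 0. For each unordered pair $u,v\in[q]$, possibly equal, it has the column

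$$g_{uv}=(0,\ 1,\ 2q-u-v,\ 2q^2-u^2-v^2),$$

of cost 0 if $u=v$ and $-1$ otherwise. An integer solution of a block consists of one $f_t$ and one $g_{uv}$ with $2t=u+v$ and $2t^2=u^2+v^2$. These equations hold exactly when $t=u=v$. Hence $z^{\rm IP}=0$.

Let $W$ have $k<r\log q$ rows. A vector $u\in[q]^r$ selects the column $f_{u_j}$ in each block $j$. Add the corresponding columns of $W$ modulo 2. Since $q^r>2^k$, two distinct vectors $u,v$ give the same sum. In block $j$, put weight $1/2$ on each of $f_{u_j}$ and $f_{v_j}$, adding the weights if they coincide, and weight 1 on $g_{u_jv_j}$. The resulting $x$ has $Ax=b$, $Wx$ integral and $cx\le-1$. By Lemma 3, no OSF has order at most $k$.

Finally, $en/s=eq(q+3)/4\le q^3$. This gives the second inequality, and Proposition 3 gives the third. □

### 4.2 Dependence on the Right Hand Side

An IP with a finite optimum has an optimal solution with $O(m\log(2m\Delta))$ nonzero entries, where $\Delta$ is the largest absolute entry of $A$ (Aliev et al., 2018). One might expect a similar bound on the order of an OSF. It fails: in the range below, the bound $O(\|b\|_1\log(m+1))$ is optimal up to logarithmic factors.

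**Theorem 4.** *Let $B\ge2$ and $m\ge288\log^3B$ be integers. There is an IP with $m$ rows, $b=B\mathbf 1$, distinct nonzero columns $0\le a_i\le b$, costs in $\{0,1\}$ and $z^{\rm IP}=1$, such that $F(b)\le0$ for every dual feasible $F$ of order at most*

$$\frac{mB}{576\log^3B}.$$

The proof compares one set system over $\mathbb F_2$ and over $\mathbb R$. Let $q\ge2$ be a power of two, and let $\mathcal Y$ consist of the $(2q-1)$-element subsets of $[6q]$. For $Y\in\mathcal Y$ put

$$\mathcal N(Y)=\{Z\in\mathcal Y:|Y\cap Z|=q-1\}.$$

The first lemma is a known minrank argument. It combines the inclusion matrices of Frankl and Wilson (1981) with a product inequality for ranks; see Lubetzky and Stav (2009) and Haviv (2018). We include the proof.

**Lemma 4.** *Let $v_Y$, $Y\in\mathcal Y$, be vectors in a space of dimension at most $2^q$ over $\mathbb F_2$. Then some $v_Y$ lies in the span of $\{v_Z:Z\in\mathcal N(Y)\}$.*

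*Proof.* Otherwise there are linear functionals $\phi_Y$ with $\phi_Y(v_Y)=1$ and $\phi_Y(v_Z)=0$ for $Z\in\mathcal N(Y)$. The matrix $M_{YZ}=\phi_Y(v_Z)$ has rank at most $2^q$.

The matrix $M'_{YZ}=\binom{|Y\cap Z|}{q-1}$ is a sum of rank one matrices indexed by the $(q-1)$-subsets of $[6q]$. Its rank over $\mathbb F_2$ is therefore at most $\binom{6q}{q-1}$. By Lucas's theorem, $\binom j{q-1}$ is odd exactly when $j\equiv q-1\pmod q$. Thus $M'_{YZ}$ is odd exactly when $Z=Y$ or $Z\in\mathcal N(Y)$.

The entrywise product of $M$ and $M'$ over $\mathbb F_2$ is then the identity. It is a submatrix of $M\otimes M'$, so $|\mathcal Y|\le2^q\binom{6q}{q-1}$. This contradicts

$$\binom{6q}{2q-1}\Big/\binom{6q}{q-1}=\prod_{j=q}^{2q-1}\frac{6q-j+1}{j}>2^q.\qquad\square$$

Let $m_0=\binom{6q}3$. For $Z\in\mathcal Y$, let $g_Z\in\{0,1\}^{m_0}$ indicate the triples contained in $Z$.

**Lemma 5.** *If $Y\in\mathcal Y$ and $\mathcal T\subseteq\mathcal N(Y)$, then $g_Y+\sum_{Z\in\mathcal T}g_Z$ is not a nonnegative integer combination of the vectors $2g_Z$, $Z\in\mathcal Y$.*

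*Proof.* Let $S\subseteq[6q]$ have at most three elements. Sum the entries of $g_Z$ over the triples containing $S$. The result is the positive constant $\binom{2q-1-|S|}{3-|S|}$ if $S\subseteq Z$, and 0 otherwise. Hence every polynomial of degree at most 3 in the incidence vector of $Z$ agrees on $\mathcal Y$ with a linear functional of $g_Z$. This applies to

$$\ell(Z)=|Y\cap Z|-q+1\qquad\text{and}\qquad\pi(Z)=\ell(Z)^2\,(q-\ell(Z)).$$

We have $\pi\ge0$ on $\mathcal Y$, with equality exactly on $\mathcal N(Y)\cup\{Y\}$.

Suppose that $\sum_Z2x_Zg_Z=g_Y+\sum_{Z\in\mathcal T}g_Z$ with $x\ge0$. The functional for $\pi$ shows that $x$ is supported on $\mathcal N(Y)\cup\{Y\}$. The functional for $\ell$ then gives $2qx_Y=q$. So $x_Y=1/2$. □

*Proof of Theorem 4.* Let $q$ be the smallest power of two with $q\ge\max\{2,\log B\}$. Then $B\le2^q$ and $q\le2\log B$, so $m_0<36q^3\le288\log^3B\le m$. Put $r=\lfloor(m-1)/m_0\rfloor\ge1$. Since $m\le(r+1)m_0\le2rm_0$,

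$$rB>\frac{mB}{576\log^3B}.\tag{6}$$

Divide the rows into $r$ blocks of $m_0$ rows and a nonempty set of control rows. There are three kinds of columns.

- For each block $j$ and each $Z\in\mathcal Y$, a *block column* of cost 0 equals $2g_Z$ in block $j$ and zero elsewhere.
- Call $d\in\{0,\dots,B\}^m$ a *hole* if it vanishes on the control rows and is not a nonnegative integer combination of block columns. For each hole $d$ there is a column $b-d$ of cost 0.
- The column $b$ has cost 1.

The columns are distinct and nonzero. The control rows force an integer solution to use exactly one column of the last two kinds. It cannot be $b-d$ for a hole $d$, so $z^{\rm IP}=1$.

Let $W$ have $k<rB$ rows. Write $v^j_Z\in\mathbb F_2^k$ for the reduction modulo 2 of the column of $W$ indexed by the block column $(j,Z)$. Starting from $U_0=\{0\}$, process the blocks in order. If block $j$ contains $B$ vectors that are independent modulo $U_{j-1}$, select them and let $U_j$ be the span of all vectors selected so far. Because $k<rB$, there is a first block $j$ at which this is impossible.

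Modulo $U_{j-1}$, the vectors of that block span a space of dimension at most $B-1<2^q$. Apply Lemma 4 in this space. It gives $Y\in\mathcal Y$ and $\mathcal T\subseteq\mathcal N(Y)$ with

$$v^j_Y+\sum_{Z\in\mathcal T}v^j_Z\in U_{j-1}.$$

The dimension bound lets us take $|\mathcal T|\le B-1$. Write the displayed vector as a sum of distinct selected vectors. We obtain a set $J$ of block columns whose columns in $W$ have an even sum. The set $J$ has at most $B$ members in each block, and its members in block $j$ are those of $\{Y\}\cup\mathcal T$.

The vector $d=\frac12\sum_{i\in J}a_i$ is integral, with entries at most $B$. Lemma 5, applied to block $j$, shows that $d$ is a hole. Put weight $1/2$ on each column of $J$ and weight 1 on the column $b-d$. The resulting $x$ has $Ax=b$, $Wx$ integral and $cx=0$. Lemma 3 and (6) complete the proof. □

The classical aggregation of equations (Bradley, 1971) carries this obstruction over to a single row.

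**Corollary 1.** *There is a constant $\gamma>0$ such that, for arbitrarily large $\beta$, some feasible equality knapsack problem with positive integral weights and right hand side $\beta$ has no OSF of order at most $2^{\gamma(\log\beta)^{1/4}}$.*

*Proof.* Take the IP above with $m=\lceil288\log^3B\rceil$. Put $R=mB+1$, $\lambda_j=R^m+R^{j-1}$ for $j\in[m]$, and $\beta=\lambda b<R^{m+1}$. If $d\in\mathbb Z^m_+$ and $\lambda d=\beta$, then $\|d\|_1<R$. So $d_1,\dots,d_m,\|d\|_1$ are the digits of $\beta$ in base $R$, and $d=b$.

The equation $\lambda Ax=\beta$ thus has the same nonnegative integer solutions as $Ax=b$. It is also satisfied by the fractional points constructed above. By Lemma 3, no OSF has order less than $B$, while $\log\beta=O(\log^4B)$. □

## 5 Applications of the Aggregated Functions

### 5.1 Sensitivity Analysis

If we use $P$ in place of $Q$, one matrix serves all costs and all smaller right hand sides.

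**Proposition 4.** *Let $I=N$, and let $A\ge0$ have no zero column. There is a 0/1 matrix $W$ with at most $\lceil50\operatorname{ent}(P)\rceil$ rows, depending only on $A$ and $b$, such that $F_{\alpha,W}(d)=F_\alpha(d)$ for all $c$, all $\alpha$ and all $0\le d\le b$. For $\alpha=2\|c\|_\infty\|b\|_1\mathbf 1$, this function is an OSF for every feasible right hand side $d\le b$.*

*Proof.* By Theorem 2, choose $W$ exact on $P$. For $0\le d\le b$, the feasible set in (3) is $\{x\in\mathbb Z^n_+:Ax\le d\}$. Setting the variables outside $E$ to zero gives (2).

Every $x\in P$ has $|cx|\le\|c\|_\infty\|b\|_1$. Take the stated $\alpha$ and a feasible $d\le b$. If $x\in\mathbb Z^n_+$ satisfies $Ax\le d$ and $Ax\ne d$, then $cx+\alpha(d-Ax)\ge\|c\|_\infty\|b\|_1$. This is at least the optimal value for $d$, so $F_{\alpha,W}(d)$ equals that value. □

For distinct columns, the weights $p_i=\|a_i\|_1\log(m+1)$ are explicit. A matrix with $O(\|b\|_1\log(m+1))$ rows can therefore be drawn as in Proposition 2 without solving an optimization problem. It is exact on $P$ with probability greater than $0.3$. By Lemma 1, even an unsuccessful draw gives valid lower bounds.

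*Remark 2.* The conic generator functions of Angulo, Kocuk and Morán (2024) replace $x\ge0$ by membership in a convex cone $\mathcal K$. Suppose that the integer variables are nonnegative on $\mathcal K$, and let $C$ be the projection of $\{x\in\mathcal K:Ax\le b\}$ onto these variables. By Theorem 2, at most $\lceil50\operatorname{ent}(C)\rceil$ integrality constraints give the same function values at every $d\le b$. □

### 5.2 Set Partitioning

Let $I=N$ and $b=\mathbf 1$, and let the columns be distinct nonempty subsets of $[m]$. Here there is an explicit matrix with a better constant. It labels each part by its smallest element and writes the labels in binary, in the spirit of the logarithmic formulations of Vielma and Nemhauser (2011).

**Proposition 5.** *Every feasible set partitioning problem with $m$ rows has an OSF $F_{\alpha,W}$ in which $W$ has $m\lceil\log m\rceil$ rows. For each $m$, some feasible set partitioning problem has no OSF of order less than $\lfloor m/3\rfloor$.*

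*Proof.* Index the rows of $W$ by pairs $(j,l)$ with $j\in[m]$ and $1\le l\le\lceil\log m\rceil$. The entry in column $S$ is the $l$th binary digit of $(\min S)-1$ if $j\in S$, and 0 otherwise.

Let $x\ge0$ have $Ax=\mathbf 1$ and $Wx$ integral. Call $S$ *used* if $x_S>0$. The used sets containing $j$ have total weight 1. Entry $(j,l)$ of $Wx$ is thus a convex combination of their $l$th digits, and integrality forces these digits to agree. Hence all used sets containing $j$ have the same smallest element.

Let $S$ be used, $i=\min S$ and $j\in S$. Every used set containing $j$ contains $i$. The used sets containing $j$ and those containing $i$ both have total weight 1, so the two families coincide. As $j\in S$ was arbitrary, every used set $S'$ containing $i$ contains $S$. Since $\min S'=i$, symmetry gives $S'=S$. Therefore $x_S=1$. So $W$ is exact on $Q$, and Proposition 1 applies.

For the lower bound, choose $\lfloor m/3\rfloor$ disjoint triples of rows. The columns are the pairs within each triple, at cost 0, and all singletons, at cost 1. An optimal solution pays 1 on each triple. Let $W$ have $k<\lfloor m/3\rfloor$ rows. For each triple, add the columns of $W$ belonging to its three pairs. These sums are linearly dependent modulo 2, so some nonempty collection of them has an even total.

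On the triples of that collection, replace an optimal solution by weight $1/2$ on all three pairs. The new point has $Ax=\mathbf 1$, $Wx$ integral and $cx\le z^{\rm IP}-1$. Lemma 3 completes the proof. □

This matrix is determined by the columns. As in (2), the dual function is therefore specified by $\alpha$ alone.

## 6 Conclusions

Strong duality for generator functions survives when the integrality constraints are reduced to a number linear in the entropy of the LP relaxation. For set partitioning, this lowers the worst-case number of integer variables in an optimal function from exponential in $m$ to at most $m\lceil\log m\rceil$. Within the class of Definition 4, the entropy bound is sharp in the worst case up to a constant factor.

Our results count integer variables. The problem in (3) still has up to $n$ continuous variables, and we make no claim about running times. The constant 50 has not been optimized. The gap between $\lfloor m/3\rfloor$ and $m\lceil\log m\rceil$ for set partitioning remains open, as do the logarithmic factors in Theorem 4. For a knapsack with right hand side $\beta$, the worst-case order lies between the bound of Corollary 1 and $O(\sqrt\beta)$.

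## References

Aliev, I., De Loera, J., Eisenbrand, F., Oertel, T. and Weismantel, R. 2018. The support of integer optimal solutions. *SIAM Journal on Optimization*, **28**, 2152–2157.

Angulo, G., Kocuk, B. and Morán R., D. 2024. Generator subadditive functions for mixed-integer programs. arXiv:2410.21467.

Bader, J., Hildebrand, R., Weismantel, R. and Zenklusen, R. 2018. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming*, **169**, 565–584.

Barvinok, A. and Hartigan, J. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, **45**, 252–289.

Bradley, G. 1971. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, **1**, 29–45.

Cevallos, A., Weltge, S. and Zenklusen, R. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA*. arXiv:1712.02176.

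Frankl, P. and Wilson, R. 1981. Intersection theorems with geometric consequences. *Combinatorica*, **1**, 357–368.

Haviv, I. 2018. On minrank and the Lovász theta function. arXiv:1802.03920.

Johnson, E. 1973. Cyclic groups, cutting planes and shortest paths. In *Mathematical Programming*, T. Hu and S. Robinson (editors). Academic Press, 185–211.

Khajehnejad, M., Dimakis, A., Xu, W. and Hassibi, B. 2011. Sparse recovery of nonnegative signals with minimal expansion. *IEEE Transactions on Signal Processing*, **59**, 196–208.

Klabjan, D. 2003. A new subadditive approach to integer programming: theory and algorithms. Manuscript, University of Illinois at Urbana-Champaign.

Lubetzky, E. and Stav, U. 2009. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory*, **55**, 3544–3551.

Lubin, M., Vielma, J. and Zadik, I. 2022. Mixed-integer convex representability. *Mathematics of Operations Research*, **47**, 720–749.

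Meyer, R. 1974. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, **7**, 223–235.

Moazzez, B. and Cheung, K. 2014. Certificates of optimality and sensitivity analysis using generalized subadditive generator functions: a test study on knapsack problems. *Optimization Online*, 2014/12/4692.

Paat, J., Schlöter, M. and Weismantel, R. 2022. The integrality number of an integer program. *Mathematical Programming*, **192**, 271–291.

Ryan, D. and Foster, B. 1981. An integer programming approach to scheduling. In *Computer Scheduling of Public Transport*, A. Wren (editor). North-Holland, 269–280.

Sipser, M. and Spielman, D. 1996. Expander codes. *IEEE Transactions on Information Theory*, **42**, 1710–1722.

Vielma, J. and Nemhauser, G. 2011. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, **128**, 49–72.
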